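\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\allowdisplaybreaks

\begin{document}
\title{Opportunistic Duty Cycling without a Control Channel:\\ Shared-Seed Bandit Learners and the Factor One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solar sensor node saves energy by waking when its own panel is lit. It can communicate only if a neighbor wakes in the same slot, and a sleeping neighbor cannot be consulted. Zhang proposed that every node play its own multi-armed bandit. This paper studies what such separate learners can guarantee for the whole network. We consider multi-hop half-duplex networks with lossy batteries and private, arbitrarily correlated solar signals. Slots are synchronized, and links interfere only through common nodes. In our scheme each node runs a standard bandit algorithm, but draws its arm with a random seed shared with its neighbors. Suppose that the weather is independent and identically distributed over slots. In $T$ slots the scheme then collects, in expectation, half the Value of Information of the best distributed scheme, less $O(\sqrt T)$ per node. The competitor may know the weather statistics and the entire past of the network. The factor improves to one when the conflict graph of the radio modes is bipartite. We prove two matching hardness results. Under the Unique Games Conjecture, no constant above one half is achievable on all networks in polynomial time, unless P${}={}$NP. On every network with a non-bipartite conflict graph, it is NP-hard to approach the optimum when common activity itself may carry value. For Markov weather and for arbitrary weather sequences, the guarantees of the scheme hold against more restricted benchmarks.
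\end{abstract}

\section{Introduction}
A battery returns only a fraction $\lambda$ of the energy put into it, so a harvesting node should prefer to work while it is harvesting. Zhang~\cite{zhang} built Opportunistic Duty Cycling (ODC) on this observation. Each node is a gambler whose four arms are storing, sampling, receiving and transmitting. The goal is to maximize the Value of Information (VoI) that reaches the sink. That paper argues that the network optimum follows when every node maximizes its own reward. It studies the regret of one node against its best single arm, and leaves coordination among nodes to future work.

The question behind the proposal is whether separate gamblers can run the whole network well. Three facts make it difficult.

1) Common activity. A packet moves only if the two ends of a link pull matching arms. A node whose neighbors sleep does best by sleeping too, so small regret at every node does not by itself imply any network performance.

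2) Private weather. Shade makes the solar states of the nodes different and correlated. The nodes cannot compare these states before deciding, because the radio is what they are deciding to switch on.

3) Exponentially many strategies. Neely~\cite{neely} characterized the best distributed performance under private observations, and gave an online algorithm that attains it. His method ranges over joint pure strategies. With $n$ nodes, $K$ arms and $S$ signals per node, there are $K^{Sn}$ of them.

We show that a change in how the gamblers draw their arms overcomes these difficulties as far as computational complexity allows. Throughout, slots are synchronized and links interfere only through common nodes.

\textbf{Contributions.}

1) We design Seeded Opportunistic Duty Cycling (SODC). A node keeps $O(SK)$ numbers and knows no statistics. It hears from a neighbor only when the two happen to meet. For weather that is independent and identically distributed (i.i.d.) over slots, with any correlation across nodes, the expected reward in $T$ slots is at least
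\[
\alpha\,T\cdot\OPT-O(n\sqrt T).
\]
Here $\OPT$ is the best reward per slot of any distributed scheme. The factor is $\alpha=1/2$ on every network and $\alpha=1$ when the conflict graph is bipartite. The second case includes the four-arm model on a routing tree in which a receiving node hears all its children. The hidden constant depends only on local parameters (Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}).

2) The factor $1/2$ is optimal. Under the Unique Games Conjecture it is NP-hard to do better, even for a central planner who is given the weather distribution. This holds for ordinary data collection to one sink over point-to-point links (Theorem~\ref{thm:half}). Separate gamblers therefore match the best worst-case ratio of any efficient method.

3) Bipartiteness is the exact boundary for factor one, unless P${}={}$NP. On every other network, approximating $\OPT$ within some constant is NP-hard. This result allows several sinks and a reward for common activity (Theorem~\ref{thm:odd}).

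4) For Markov weather, the factor $\alpha$ holds asymptotically against all schemes in which each node wakes according to its own signal history and shared randomness. For an arbitrary weather sequence, it holds against fixed rules that balance energy and traffic in each short period. Under Markov weather we do not prove the factor $\alpha$ against schemes that use meetings to share weather reports. When only the sun is random and all active arms have unit cost, we obtain the factor $\alpha\lambda$ against every scheme, including a centralized offline one (Proposition~\ref{prop:coa}).

\textbf{Road map.} Section~\ref{sec:mot} explains the idea, and Section~\ref{sec:model} defines the model and the benchmark. Section~\ref{sec:scheme} presents SODC and Section~\ref{sec:perf} analyzes it. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes.

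\section{Preliminary Observations and Motivation}\label{sec:mot}
\subsection{Local Optimality and Common Activity}
Consider two nodes that gain one unit whenever both are awake, and that put a positive price on energy. If both always sleep, each plays a best response and has zero regret. The network collects nothing. A little exploration does not help. If each wakes independently with a small probability $\delta$, then an awake node finds its partner with probability $\delta$, and it learns to sleep.

\subsection{The Centralized Baseline}
The experiments of~\cite{zhang} compare ODC with a Centralized Offline Algorithm (COA). Such an algorithm can wake one node precisely when another is in the sun. No distributed scheme can imitate this, and Proposition~\ref{prop:coa} shows that the loss can be a factor of $\lambda$. Our main benchmark is therefore the best distributed scheme.

\subsection{Call for a Shared Seed}
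Now let the two nodes read the same uniform random number $\xi\in[0,1]$. One wakes if $\xi<y$ and the other if $\xi<y'$. Their duty cycles are still $y$ and $y'$. However, the node with the smaller duty cycle finds its partner every time it wakes, no matter how small $y$ and $y'$ are.

A bandit algorithm estimates the reward of an arm \emph{conditional on pulling it}. One of the two learners therefore sees the full value of the link, and the pair cannot ignore a useful link without incurring regret. We extend this effect to nodes that must choose among many neighbors. Table~\ref{tab} lists the main symbols.

\begin{table}[h]
\caption{Symbol and meaning}\label{tab}
\centering
\begin{tabular}{c|l|c|l}
\hline
Sym. & Description & Sym. & Description\\ \hline
$n,T$ & Numbers of nodes and slots & $I_v$ & VoI of a sample\\
$K,S$ & Arms and signals per node & $h_e,m_e$ & Link state, meeting value\\
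$b$ & Links per arm & $d_{v,a}$ & Battery increment\\
$\Gamma$ & Conflict graph & $\gamma$ & Least energy cost of activity\\
$\omega_t,s_v$ & Weather, private signal & $B_v,Q_v$ & Battery level, queue length\\
$R,U$ & Total reward, value of the best plan & $p_v,q_v$ & Energy price, buffer price\\ \hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network and Energy Model}
There are $n$ nodes, some of which are sinks. In each slot $t=1,\dots,T$, each node pulls one of at most $K$ arms. Arm $0$ stores energy, arm $1$ samples a packet, and the others are \emph{radio arms}. A directed link $e=(u,v)$ joins a radio arm $a_{u,e}$ of $u$ to a radio arm $a_{v,e}$ of another node $v$. Each radio arm has between $1$ and $b$ links.

The links form a graph on the radio arms. Its connected components, ignoring directions, are called \emph{cells}. We assume that the radio arms of a node lie in different cells. The \emph{conflict graph} $\Gamma$ has the cells as vertices, and two cells are adjacent if some node has an arm in each. There are two main examples.
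\begin{itemize}
\item In a \emph{point-to-point network}, the topology is arbitrary and a node has one radio arm for each incident link. It chooses both its partner and its direction. Here $b=1$ and the cells are the links.
\item In a \emph{four-arm tree}, a node has one arm for transmitting to its parent and one for receiving from all its children. A cell consists of a receiving arm and the transmitting arms of the children. Coloring the cells by the parity of their depth shows that $\Gamma$ is bipartite.
\end{itemize}

The weather $\omega_t$ lies in a finite set $\Omega$. A state $\omega$ determines the following quantities. Node $v$ has a signal $s_v(\omega)$, which takes at most $S$ values, and a sample VoI $I_v(\omega)\in[0,1]$. Pulling arm $a$ changes its battery by $d_{v,a}(\omega)\in[-1,1]$. Link $e$ has a state $h_e(\omega)\in\{0,1\}$ and a meeting value $m_e(\omega)\in[0,1]$. We assume that, for some $\gamma\in(0,1]$,
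\begin{equation}\label{eq:gamma}
d_{v,0}\ge0,\qquad d_{v,0}-d_{v,a}\ge\gamma\quad(a\ne0).
\end{equation}
With unit costs and solar state $\theta_v\in\{0,1\}$, the energy rule of~\cite{zhang} is
\begin{equation}\label{eq:solar}
d_{v,0}=\lambda\theta_v,\qquad d_{v,a}=\theta_v-1\quad(a\neq0),
\end{equation}
where $0<\lambda\le1$. It satisfies \eqref{eq:gamma} with $\gamma=\lambda$. Batteries and buffers start empty, and no battery may become negative.

A node sees its signal before it pulls. Afterwards it sees its own battery increment, and it sees $I_v$ if it sampled. A link \emph{meets} if $h_e=1$ and both its arms are pulled. Its ends then learn $m_e$ and exchange a header, and one buffered packet may cross it. A packet at a sink is delivered and leaves the network.

\subsection{Distributed Duty Cycling Problem}
The reward $R$ is the total VoI delivered by slot $T$, plus the values of all meetings. Taking $m_e=0$ gives the objective of~\cite{zhang}. Taking $I_v=0$ and $m_e=1$ gives common active time, the objective studied in~\cite{zwl}.

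Unless stated otherwise, $(\omega_t)$ is a stationary irreducible Markov chain with transition matrix $M$ and marginal $\pi$. Let $\tau\ge1$ be the least number such that every function $g$ with $\E_\pi g=0$ can be written as
\begin{equation}\label{eq:poisson}
g=\psi-M\psi,\qquad \|\psi\|_\infty\le\tau\|g\|_\infty .
\end{equation}
This number is finite, also for periodic chains. It equals $1$ for i.i.d.\ weather.

Following~\cite{neely}, a scheme is \emph{distributed} if the arm of each node $v$ in slot $t$ is a function of $s_v(\omega_t)$ and of a common random element $X_t$ independent of $\omega_t$. For i.i.d.\ weather, $X_t$ may contain all random bits and the entire past of the network. Only the current weather, beyond a node's own signal, is hidden. In that case we define
\[
\OPT=\limsup_{T\to\infty}\ \frac1T\,\sup\E R .
\]
The supremum is over distributed schemes that know $\pi$ and have unlimited batteries and buffers.

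We bound $\OPT$ by a linear program. A \emph{plan} consists of arm distributions $x_v(\cdot|s)$, admission rates $z_v(\omega)$ and flows $f_e(\omega)$. Write $x_v(a)=x_v(a|s_v(\omega))$. For every $\omega$, $v$ and $e=(u,v)$ we require
\[
0\le z_v\le x_v(1),\qquad 0\le f_e\le\mu_e:=h_e\min\{x_u(a_{u,e}),x_v(a_{v,e})\}.
\]
The yield, energy balance and flow balance of a plan are the following functions of $\omega$:
\[
Y=\sum_v I_vz_v+\sum_e m_e\mu_e,\qquad D_v=\sum_a x_v(a)d_{v,a},\qquad
F_v=\sum_{e\text{ out of }v}f_e-\sum_{e\text{ into }v}f_e-z_v .
\]
At a sink we put $F_v=0$ instead. Note that $|D_v|\le1$ and $|F_v|\le b$. Let
\begin{equation}\label{eq:lp}
U=\max\{\E_\pi Y:\ \E_\pi D_v\ge0\text{ and }\E_\pi F_v=0\text{ for all }v\}.
\end{equation}
This is a linear program of size polynomial in the network and in $|\Omega|$. The nodes never solve it.

\begin{lemma}\label{lem:upper}
Every distributed scheme satisfies $\E R\le TU$.
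\end{lemma}
\begin{IEEEproof}
Choose $t$ uniformly from $1,\dots,T$. Then $\omega_t$ has law $\pi$ and is independent of $(t,X_t)$. Let $x_v(a|s)$ be the probability that the rule of $v$ in slot $t$ maps $(s,X_t)$ to $a$. Given $\omega_t=\omega$, node $v$ pulls $a$ with probability $x_v(a|s_v(\omega))$. Hence $e$ meets with probability at most $\mu_e(\omega)$.

Call a packet useful if it is delivered by slot $T$. Given $\omega_t=\omega$, let $z_v(\omega)$ be the probability that $v$ samples a useful packet in slot $t$. Let $f_e(\omega)$ be the probability that a useful packet crosses $e$ in that slot. These quantities form a plan with $\E R\le T\,\E_\pi Y$. Useful packets are conserved at every node other than a sink, so $\E_\pi F_v=0$. The battery increments of a node have a nonnegative sum, so $\E_\pi D_v\ge0$.
\end{IEEEproof}

\section{Seeded Opportunistic Duty Cycling}\label{sec:scheme}
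\subsection{The Bandit Problem of a Node}
Put $V=\lceil\sqrt T\rceil$ and $P=2b/\gamma$. Each battery has capacity $V+1$. At the start of a slot, node $v$ turns its battery level $B_v$ and its queue length $Q_v$ into two prices, as in~\cite{te,hn}:
\begin{equation}\label{eq:prices}
p_v=P\,\frac{V+1-B_v}{V}\in[0,2P],\qquad q_v=\min\Big\{1,\frac{(Q_v-b)^+}{V}\Big\}.
\end{equation}
Sinks have $Q_v=q_v=0$. The weight of a link $e=(u,v)$ is
\[
w_e=h_e\big(m_e+(q_u-q_v)^+\big)\in[0,2].
\]
When the link meets, its ends divide this weight in nonnegative shares $\sigma_{u,e}+\sigma_{v,e}=1$. The reward of node $v$ for pulling arm $a$ is
\begin{equation}\label{eq:reward}
r_v=p_vd_{v,a}+\one\{a=1\}(I_v-q_v)^++\sum_{e\text{ at }v:\ e\text{ meets}}\sigma_{v,e}w_e\ \in[-2P,3P].
\end{equation}

\subsection{SODC}
Each node runs one copy of the Exp3 algorithm~\cite{exp3,bcb} for each of its signals, as shown in Algorithm~\ref{alg}. A header contains the sender's queue length and the probability with which it drew its arm. These suffice to compute \eqref{eq:reward}. A node performs $O(K+b)$ arithmetic operations per slot.

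\begin{algorithm}[h]
\caption{SODC at node $v$}\label{alg}
\textbf{Input:} $T,K,S,b,\gamma$ and the shared seed.
\begin{algorithmic}[1]
\STATE Set $\eta=\sqrt{2S\ln K/(KT)}$, and $L(s,a)=0$ for all $s,a$.
\FOR{$t=1,\dots,T$}
\STATE Read the signal $s$ and compute the prices \eqref{eq:prices}.
\IF{$B_v<1$}
\STATE Pull $a=0$. The node is \emph{blocked} in this slot.
\ELSE
\STATE Draw $a$ from $y_v(a)\propto e^{-\eta L(s,a)}$ by the rule of Section~\ref{sec:common}, and pull it.
\STATE If $a=1$, keep the sample exactly when $I_v>q_v$.
\STATE On each link that meets, move one packet exactly when the tail has the higher buffer price.
\STATE Add $(3P-r_v)/(5P\,y_v(a))$ to $L(s,a)$.
\ENDIF
\STATE Set $B_v\leftarrow\min\{B_v+d_{v,a},\,V+1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The scheme is feasible. A node is active only if $B_v\ge1$. It sends only if $q_v>0$, in which case it holds more than $b$ packets. It gains packets only if $q_v<1$, and then at most $b$ of them. Hence $Q_v\le V+2b$ at all times.

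\subsection{Common Activity}\label{sec:common}
The seed supplies fresh random numbers in each slot, independent of the weather. We use one of two rules.

\emph{Clock rule} (any $\Gamma$; $\alpha=1/2$). Each cell has a clock, which all its arms use. Each storing arm and each sampling arm has a clock of its own. The clocks are independent exponential variables of mean one. Node $v$ pulls the arm $a$ that minimizes $\xi_a/y_v(a)$, where $\xi_a$ is the clock of $a$. All shares are $1/2$. This is the exponential-clock form of the rounding of Kleinberg and Tardos~\cite{kt}.

\emph{Interval rule} (bipartite $\Gamma$; $\alpha=1$). Fix a proper coloring of the cells as \emph{low} and \emph{high}. A node then has at most one radio arm of each color. It divides $[0,1]$ into intervals of lengths $y_v(a)$, placing its low arm first and its high arm last. It pulls the arm whose interval contains a common uniform variable $\xi$. On each link, the end with the smaller arm probability has share $1$. Ties go to the tail.

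Under either rule an unblocked node $v$ pulls $a$ with probability $y_v(a)>0$. Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$ and the random numbers of the slots before $t$. It determines all prices, weights, shares and distributions $y_v$ in slot $t$. For a link $e$ with unblocked ends $u$ and $v$, define
\begin{equation}\label{eq:phi}
\varphi_{u,e}=\sigma_{u,e}\Pr\big(v\text{ pulls }a_{v,e}\ \big|\ \mathcal F_t,\ u\text{ pulls }a_{u,e}\big),
\end{equation}
and define $\varphi_{v,e}$ symmetrically. Thus $\varphi_{u,e}$ is the fraction of $w_e$ that $u$ expects to receive when it tries the link.

\begin{lemma}\label{lem:cover}
Whatever the distributions $y_u$ and $y_v$ are, $\varphi_{u,e}+\varphi_{v,e}\ge\alpha$.
\end{lemma}
\begin{IEEEproof}
Under the interval rule, the two intervals share an endpoint of $[0,1]$, so the shorter lies inside the longer. The node with share $1$ therefore has $\varphi=1$.

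For the clock rule, put $y=y_u(a_{u,e})$ and $y'=y_v(a_{v,e})$. Condition on the clock of the cell of $e$ being $\xi$. Node $u$ pulls $a_{u,e}$ if the clock of each of its other arms $a$ exceeds $\xi y_u(a)/y$. The same holds for $v$ with $y'$. A clock used by both nodes must exceed the larger of two thresholds, which is at most their sum. The probability $J$ that both arms are pulled therefore satisfies
\[
J\ge\int_0^\infty e^{-\xi}\exp\Big(-\xi\,\frac{1-y}{y}-\xi\,\frac{1-y'}{y'}\Big)d\xi=\frac1{1/y+1/y'-1}.
\]
Hence $\varphi_{u,e}+\varphi_{v,e}=\frac12J\,(1/y+1/y')\ge\frac12$.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}
We first show that the local rewards add up to the network reward. We then show that they dominate an $\alpha$ fraction of any plan. We use $\sqrt T\le V\le2\sqrt T$ and $P\ge2b\ge2$ throughout.

\begin{lemma}\label{lem:account}
On every sample path, $R\ge\sum_{t,v}r_v(t)-8nbP\sqrt T$.
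\end{lemma}
\begin{IEEEproof}
Let $G_t$ be the VoI of the samples kept in slot $t$, plus the values of the meetings in that slot. Let $\Delta Q_v(t)$ be the change in $Q_v$. The shares of a link sum to one, so
\[
\sum_v r_v(t)=G_t-\sum_vq_v(t)\,\Delta Q_v(t)+\sum_vp_v(t)\,d_v(t),
\]
where $d_v(t)$ is the increment of the arm pulled.

The price $q_v$ is a $(1/V)$-Lipschitz function of $Q_v$. Let $\Phi\ge0$ be its integral from $0$. Since $|\Delta Q_v|\le b$,
\[
-q_v\Delta Q_v\le\Phi(Q_v)-\Phi(Q_v+\Delta Q_v)+\frac{b^2}{2V}.
\]
The sum over $t$ is at most $b^2T/(2V)\le bP\sqrt T$.

The free battery space $Z=V+1-B_v$ evolves as $Z'=(Z-d_v)^+$. Thus $2Zd_v\le Z^2-Z'^2+1$, and
\[
\sum_tp_v(t)d_v(t)\le P\,\frac{(V+1)^2+T}{2V}\le5P\sqrt T .
\]
Finally, each node ends with at most $V+2b\le2P\sqrt T$ packets, so $R\ge\sum_tG_t-2nP\sqrt T$. Adding the three bounds proves the lemma.
\end{IEEEproof}

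The next lemma uses the standard inequality for exponential weights~\cite[proof of Theorem 3.1]{bcb}. Let $\hat\ell_1,\hat\ell_2,\dots$ be nonnegative vectors on at most $K$ arms, and let $y_j(a)\propto\exp(-\eta\sum_{i<j}\hat\ell_i(a))$. Then for every distribution $x$,
\begin{equation}\label{eq:hedge}
\sum_j\langle y_j-x,\hat\ell_j\rangle\le\frac{\ln K}{\eta}+\frac\eta2\sum_j\sum_ay_j(a)\hat\ell_j(a)^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
For every weather process independent of the seed, and every plan,
\[
\E\sum_{t,v}r_v(t)\ \ge\ \E\sum_t\Big[\alpha Y(\omega_t)+\sum_v\big(p_v(t)D_v(\omega_t)+\alpha q_v(t)F_v(\omega_t)\big)\Big]-8nP\sqrt{SKT\ln K}.
\]
\end{lemma}
\begin{IEEEproof}
Extend \eqref{eq:phi} to links with a blocked end by giving $\varphi=1$ to each blocked end and $\varphi=0$ to an unblocked end. By Lemma~\ref{lem:cover}, every link now satisfies $\varphi_{u,e}+\varphi_{v,e}\ge\alpha$. In each slot define
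\[
\rho_v(a)=p_vd_{v,a}+\one\{a=1\}(I_v-q_v)^++\sum_{e\text{ at }v:\ a_{v,e}=a}\varphi_{v,e}w_e .
\]

\emph{Blocked slots.} Here $p_v>P$, so \eqref{eq:gamma} gives $p_v(d_{v,0}-d_{v,a})\ge2b$ for $a\ne0$. The last two terms of $\rho_v(a)$ total at most $2b$. Hence $r_v=\rho_v(0)\ge\rho_v(a)$ for every $a$.

\emph{Unblocked slots.} Here $\rho_v(a)=\E[r_v\mid\mathcal F_t,\ v\text{ pulls }a]$. The algorithm adds to $L(s,\cdot)$ the vector
\[
\hat\ell(a)=\one\{v\text{ pulls }a\}\,\frac{3P-r_v}{5P\,y_v(a)} .
\]
Since $0\le3P-r_v\le5P$, this vector is nonnegative and
\[
\E[\hat\ell(a)\mid\mathcal F_t]=\frac{3P-\rho_v(a)}{5P},\qquad
\E\Big[\sum_ay_v(a)\hat\ell(a)^2\ \Big|\ \mathcal F_t\Big]\le K .
\]
Also $\E[r_v\mid\mathcal F_t]=\langle y_v,\rho_v\rangle$. None of these facts needs the draws of different nodes to be independent.

For each signal $s$, apply \eqref{eq:hedge} with $x=x_v(\cdot|s)$ to the unblocked slots in which $v$ sees $s$. Sum over $s$, take expectations, and add the blocked slots. Since $S\ln K/\eta+\eta KT/2=\sqrt{2SKT\ln K}$, we obtain
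\begin{equation}\label{eq:local}
\E\sum_tr_v(t)\ge\E\sum_t\sum_ax_v(a)\rho_v(a)-5P\sqrt{2SKT\ln K}.
\end{equation}

\emph{Summing over nodes.} In $\sum_{v,a}x_v(a)\rho_v(a)$, a link $e=(u,v)$ contributes
\begin{align*}
w_e\big(\varphi_{u,e}x_u(a_{u,e})+\varphi_{v,e}x_v(a_{v,e})\big)
&\ge\alpha w_e\min\{x_u(a_{u,e}),x_v(a_{v,e})\}\\
&\ge\alpha\big(m_e\mu_e+(q_u-q_v)f_e\big).
\end{align*}
Sampling at $v$ contributes $x_v(1)(I_v-q_v)^+\ge\alpha z_v(I_v-q_v)$, and energy contributes $p_vD_v$. Collect the coefficients of each $q_v$, recalling that $q_v=0$ at sinks. This gives
\[
\sum_{v,a}x_v(a)\rho_v(a)\ge\alpha Y+\sum_v(p_vD_v+\alpha q_vF_v).
\]
Together with \eqref{eq:local} and $5\sqrt2<8$, this proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Run SODC with the clock rule and $\alpha=1/2$ on any network, or with the interval rule and $\alpha=1$ if $\Gamma$ is bipartite. Put
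\[
\mathcal E(\tau)=\frac{40\,nb}{\gamma}\Big(\tau b+\sqrt{SK\ln K}\Big)\sqrt T .
\]
(a) For stationary irreducible Markov weather, $\E R\ge\alpha TU-\mathcal E(\tau)$.

(b) Fix any weather sequence, and any division of the slots into consecutive periods of length at most $W$. Take any plan that satisfies $\sum_tD_v(\omega_t)\ge0$ and $\sum_tF_v(\omega_t)=0$ for every node within every period. Then $\E R\ge\alpha\sum_{t=1}^TY(\omega_t)-\mathcal E(W)$.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:account} and~\ref{lem:compare}, it remains to bound the terms containing prices. From one slot to the next, $p_v$ changes by at most $P/V$ and $q_v$ by at most $b/V$.

(a) Let $g$ have mean zero under $\pi$, and take $\psi$ from \eqref{eq:poisson}. Let $c_t\in[0,C]$ be $\mathcal F_t$-measurable with $|c_{t+1}-c_t|\le\delta$. We have $\E[\psi(\omega_{t+1})\mid\mathcal F_t]=M\psi(\omega_t)$. Summation by parts therefore gives
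\[
\Big|\E\sum_tc_t\,g(\omega_t)\Big|=\Big|\E\sum_tc_t\big(\psi(\omega_t)-\psi(\omega_{t+1})\big)\Big|\le\tau\|g\|_\infty(2C+T\delta).
\]
Take an optimal plan for \eqref{eq:lp}. Apply the bound to $c_t=p_v(t)$ and $g=D_v-\E_\pi D_v$. As $p_v\ge0$ and $\E_\pi D_v\ge0$,
\[
\E\sum_tp_vD_v\ge-2\tau(4P+PT/V)\ge-10\tau P\sqrt T .
\]
Applying it to $c_t=q_v(t)$ and $g=F_v$ gives
\[
\E\sum_tq_vF_v\ge-\tau b(2+bT/V)\ge-2\tau bP\sqrt T .
\]
The total error is at most $nP\sqrt T\,(20\tau b+8\sqrt{SK\ln K})\le\mathcal E(\tau)$.

(b) Replace each price by its value at the start of the period. The price terms then have a nonnegative sum. For each node, the replacement changes that sum by at most $TW(P+b^2)/V\le2WbP\sqrt T$. The total error is at most $\mathcal E(W)$.
\end{IEEEproof}

The order $\sqrt T$ cannot be improved uniformly over unknown weather. A node with free energy and two point-to-point links of unknown Bernoulli meeting values faces a two-armed bandit. Its conflict graph is bipartite, and the $\Omega(\sqrt T)$ lower bound of~\cite{exp3} applies.

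Call a scheme \emph{silent} if the arm of each node is a function of its own signals so far and of shared randomness independent of the weather.

\begin{corollary}\label{cor:opt}
(a) For i.i.d.\ weather, SODC earns at least $\alpha$ times the expected reward of every distributed scheme, less $\mathcal E(1)$. Moreover $\alpha U\le\OPT\le U$. In particular, $\OPT=U$ if $\Gamma$ is bipartite.

(b) For stationary irreducible Markov weather, let each node use its last $k=\lceil\ln\ln T\rceil$ signals as one signal. Then SODC earns at least $\alpha$ times the expected reward of the best silent scheme, less $o(T)$.
\end{corollary}
\begin{IEEEproof}
Part (a) combines Lemma~\ref{lem:upper} with Theorem~\ref{thm:main}, since SODC is itself distributed under i.i.d.\ weather.

For (b), the windows $(\omega_{t-k+1},\dots,\omega_t)$ form a stationary irreducible chain. Let $M_k$ be its transition matrix and $U_k$ its value in \eqref{eq:lp}. The sequence $U_k$ is bounded and nondecreasing, with limit $U_\infty$. A silent scheme is distributed with respect to windows of length $T$. By Lemma~\ref{lem:upper} it earns at most $TU_T\le TU_\infty$.

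For a mean-zero function $g$ of the window, $M_k^{k-1}g$ depends only on the latest state. Solve \eqref{eq:poisson} for this function and add $\sum_{j<k-1}M_k^jg$. This shows that the window chain has parameter at most $\tau+k-1$. Start SODC after $k-1$ slots of observation. Theorem~\ref{thm:main}, with $S^k$ signals, gives $\E R\ge\alpha TU_k-o(T)=\alpha TU_\infty-o(T)$.
\end{IEEEproof}

We finally compare with the centralized baseline of~\cite{zhang}.

\begin{proposition}\label{prop:coa}
Assume the energy rule \eqref{eq:solar} and stationary irreducible Markov weather. Assume also that $h_e=1$ and that $I_v$ and $m_e$ do not depend on the weather. Let $R^*$ be the reward of any centralized offline scheme, possibly with lossless batteries. Then $TU\ge\lambda\E R^*$, and so SODC earns at least $\alpha\lambda\E R^*-\mathcal E(\tau)$. Even on one link with i.i.d.\ weather, distributed schemes cannot guarantee a fraction larger than $\lambda$ of the centralized reward per slot.
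\end{proposition}
\begin{IEEEproof}
Let $A_v$ be the expected fraction of slots in which the centralized scheme keeps $v$ active, and let $\bar\theta_v=\E\theta_v$. Its energy constraint gives $A_v\le\bar\theta_v$. Take its average frequencies of active arms, of useful samples and of useful link crossings. Multiply them all by $\lambda$, and put the remaining probability on arm $0$. The result is a plan that ignores the signals. It has $F_v=0$ and yield at least $\lambda\E R^*/T$, and
\[
\E_\pi D_v=\lambda\bar\theta_v(1-\lambda A_v)-\lambda A_v(1-\bar\theta_v)\ge\lambda(\bar\theta_v-A_v)\ge0 .
\]

For the last claim take one link $(u,v)$ with $m_e=1$ and no VoI. The nodes are independently sunny with probabilities $\delta$ and $\delta/\lambda$, and each sees only its own sun. In a feasible plan, $u$ is active in the dark with probability at most $\lambda\delta$. Node $v$ is active with probability at most $\delta/\lambda$, independently of the sun at $u$. Hence $U\le\lambda\delta+\delta^2/\lambda$.

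A central scheduler wakes both nodes whenever $u$ is sunny and $v$ has the energy. Even with a lossy battery, $v$ stores at rate $\delta(1-\delta)$ and needs only $\delta(1-\delta/\lambda)$. The scheduler thus earns $\delta$ per slot in the long run. Now let $\delta\to0$.
\end{IEEEproof}

\section{Hardness Results}\label{sec:hard}
In this section the network is fixed and the energy rule is \eqref{eq:solar}. The input is an i.i.d.\ weather distribution, given as a list of states with their probabilities.

\subsection{The Factor One Half}
We use a theorem of Raghavendra. Fix a finite domain $\mathcal D$ and a finite family of predicates on $\mathcal D^2$. An instance is a probability distribution over constraints, each of which applies a predicate to an ordered pair of variables. Its value $\val$ is the largest probability with which an assignment satisfies a constraint.

The \emph{basic semidefinite relaxation} has a unit vector $\mathbf g_0$, a vector $\mathbf y_{X,i}$ for each variable $X$ and label $i\in\mathcal D$, and a distribution on $\mathcal D^2$ for each constraint. For the variables of a constraint, $\langle\mathbf y_{X,i},\mathbf y_{X',j}\rangle$ must equal the probability that $X=i$ and $X'=j$ under its distribution. This includes the case $X=X'$. Likewise $\langle\mathbf y_{X,i},\mathbf g_0\rangle$ must equal the probability that $X=i$. The objective is the average probability of satisfaction under these distributions.

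\emph{Raghavendra's theorem}~\cite{rag}: Assume the Unique Games Conjecture~\cite{khot}. Suppose that some instance has relaxation value at least $c_1$ and $\val\le c_0$. Then for every $\delta>0$ it is NP-hard to distinguish $\val\ge c_1-\delta$ from $\val\le c_0+\delta$, on instances over the same predicates.

A proof of the conjecture was announced in~\cite{ugt}. We keep it as an explicit hypothesis.

Fix $k\ge2$ and $N=k^2$. Take $N$ sources and $N$ relays, with a link from each source to each relay. Let $\mathcal L(w)$ be the set of these $N$ links at node $w$. A label specifies one link for every source and relay, so $\mathcal D=\prod_w\mathcal L(w)$. For each link $e=(u,v)$ define the predicate
\[
\Pi_e(i,j)=\one\{i_u=e\text{ and }j_v=e\}.
\]
Variables will serve as signals, and an assignment will tell every node what to do with every signal.

\begin{lemma}\label{lem:gap}
There is an instance over the predicates $\Pi_e$ with relaxation value at least $c_1=(k-1)/k^2$ and with $\val\le c_0=1/(2k-1)+1/k^2$.
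\end{lemma}
\begin{IEEEproof}
The variables are the pairs $(w,A)$, where $A$ is a $k$-subset of $\mathcal L(w)$. To draw a constraint, choose $e=(u,v)$ uniformly. Then choose independent uniform $k$-subsets $A\subseteq\mathcal L(u)$ and $A'\subseteq\mathcal L(v)$ containing $e$. Apply $\Pi_e$ to $(u,A)$ and $(v,A')$.

\emph{Assignments.} Let $\beta_{w,e}$ be the probability that the label of $(w,A)$ has $w$-coordinate $e$, for a uniform $A$ containing $e$. The assignment has value
\[
\E_e\,\beta_{u,e}\beta_{v,e}\le\max_w\frac1N\sum_{e\in\mathcal L(w)}\beta_{w,e}^2 .
\]
Fix $w$ and number its links so that $\beta_1\ge\dots\ge\beta_N$. For a uniform $k$-subset $A$, put
\[
\bar\beta_i=\Pr(i=\min A\mid i\in A)=\binom{N-i}{k-1}\Big/\binom{N-1}{k-1}\le\Big(\frac{N-i}{N-1}\Big)^{k-1}.
\]
The chosen link can lie in $A\cap\{1,\dots,j\}$ only if that set is nonempty. As in Border's inequality~\cite{border}, it follows that
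\[
\frac kN\sum_{i\le j}\beta_i\le\Pr(\min A\le j)=\frac kN\sum_{i\le j}\bar\beta_i\qquad(1\le j\le N).
\]
Both sequences are nonnegative and nonincreasing. Summing by parts twice gives $\sum\beta_i^2\le\sum\beta_i\bar\beta_i\le\sum\bar\beta_i^2$. Finally,
\[
\frac1N\sum_i\bar\beta_i^2\le\frac1N+\int_0^1x^{2k-2}\,dx=c_0 .
\]

\emph{The relaxation.} Take orthonormal vectors $\mathbf g_0$ and $\mathbf g_f$, one for each link $f$. For $f\in A$ put
\[
\mathbf y_{w,A,f}=\frac{\mathbf g_0}{k}+\frac1{\sqrt k}\Big(\mathbf g_f-\frac1k\sum_{f'\in A}\mathbf g_{f'}\Big).
\]
Give this vector to the label whose $w$-coordinate is $f$ and whose other coordinates have fixed default values. All other labels of $(w,A)$ get the zero vector. The $k$ nonzero vectors are orthogonal, have squared length $1/k$, and sum to $\mathbf g_0$.

In a constraint we have $A\cap A'=\{e\}$, so
\[
\langle\mathbf y_{u,A,f},\mathbf y_{v,A',f'}\rangle=\frac1{k^2}+\frac1k\Big(\one\{f=e\}-\frac1k\Big)\Big(\one\{f'=e\}-\frac1k\Big).
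\]
These numbers are at least $1/k^3$, and every row and column sums to $1/k$. They therefore form the required distribution on pairs of labels. The pair $(e,e)$ has probability $1/k^2+(1-1/k)^2/k\ge c_1$.
\end{IEEEproof}

\begin{theorem}\label{thm:half}
Assume the Unique Games Conjecture. For every $\varepsilon>0$ there are a point-to-point network with one sink and a constant $c>0$ such that it is NP-hard to distinguish
\[
\OPT\ge c\qquad\text{from}\qquad\OPT\le(1/2+\varepsilon)\,c .
\]
All meeting values are zero. The statement holds in each of two settings:
(i) $\lambda$ is arbitrary, all nodes are always sunny, and link states are random;
(ii) all links are always up, each node sees its own solar state, and $\lambda$ is small enough in terms of $\varepsilon$.
\end{theorem}
\begin{IEEEproof}
We may assume $\varepsilon<1/2$. Since $c_0/c_1\to1/2$, we can fix $k$ and then $\delta>0$ with $c_0+2\delta\le(1/2+\varepsilon)(c_1-\delta)$. Add a sink and a link from every relay to it. Given any instance over the predicates $\Pi_e$, let the weather choose one of three slot types with equal probability. Every signal reveals the type.
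\begin{itemize}
\item In a \emph{sampling slot}, every source has VoI $1$. All other samples, in all slots, have VoI $0$.
\item In a \emph{relay slot}, the weather draws a constraint $\Pi_e(X,X')$. Every source sees $X$ and every relay sees $X'$.
\item In a \emph{drain slot}, the signals say nothing more.
\end{itemize}

(i) In a relay slot only $e$ is up. In a drain slot only the links into the sink are up. In a sampling slot no link is up.

Fix a distributed scheme and condition on its common random element in one slot. Each source and relay then maps each variable to an arm. Replace arms outside $\mathcal L(w)$ by arbitrary links in $\mathcal L(w)$. This defines an assignment, and a source meets a relay only if that assignment satisfies the constraint drawn. Every packet of positive VoI needs such a meeting, so $\E R\le T\val/3$.

Conversely, let the sources sample in sampling slots, and let the nodes follow an optimal assignment in relay slots. A source gains packets at rate $1/3$ and meets relays at rate at most $1/3$. Hence only $o(T)$ of its meetings find it empty. Relay $v$ thus receives at rate $\val_v/3$, where $\val_v$ is the probability of a satisfied constraint on a link into $v$. In drain slots, use shared randomness to connect $v$ to the sink with probability $\val_v$. This is possible because $\sum_v\val_v=\val\le1$. Each relay is served at its arrival rate, so it is left with $o(T)$ packets. Therefore $\OPT=\val/3$.

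(ii) Now all links are up. The sunny nodes are the sources in a sampling slot, the two ends of $e$ in a relay slot, and the relays and the sink in a drain slot. Use the scheme from (i), except that a node in the dark always stores. It needs no stored energy and still earns $\val/3$.

In any distributed scheme, a sunny source meets a sunny relay with probability at most $\val/3$ per slot, as before. Every other meeting of a source and a relay needs a node that is active in the dark. A node can afford at most $\lambda T$ such slots. Thus $\val/3\le\OPT\le\val/3+n\lambda$. Take $\lambda\le\delta/(3n)$.

In both settings the claim follows from Lemma~\ref{lem:gap} and Raghavendra's theorem, with $c=(c_1-\delta)/3$.
\end{IEEEproof}

The upper bounds in this proof hold for every $T$, so the theorem also limits learning. Suppose that a distributed scheme with polynomial computation guaranteed $(1/2+\varepsilon)T\cdot\OPT-\mathrm{poly}(S)\,T^{1-\kappa}$ on these networks, for fixed $\varepsilon,\kappa>0$. Simulating it for polynomially many slots would solve the gap problem with parameter $\varepsilon/2$. Under the conjecture, this implies NP${}\subseteq{}$BPP.

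\subsection{Networks with an Odd Conflict Cycle}
\begin{theorem}\label{thm:odd}
Fix any network whose conflict graph is not bipartite. Let all nodes be sinks and always sunny, and allow nonzero meeting values. There is an $\varepsilon>0$, depending on the network, such that approximating $\OPT$ within a factor $1-\varepsilon$ is NP-hard.
\end{theorem}
\begin{IEEEproof}
Let $C_0,\dots,C_{\ell-1}$ be an odd cycle of cells. Let $v_i$ be a node with arms in $C_i$ and $C_{i+1}$, with indices modulo $\ell$. In each of these cells fix a closed walk that visits every arm at least three times. All the walks can be given the same length $N$: tour a spanning tree three times, and pad by going back and forth on one link.

Write $\iota(H)$ for the independence number of a graph $H$. On graphs of maximum degree three, it is NP-hard to approximate $\iota$ within some constant~\cite{ak}. Given such a graph $H$, form $H'$ by replacing every edge with a path of $\ell$ edges. Subdividing an edge twice raises the independence number by one, so
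\[
\iota(H')=\iota(H)+|E(H)|(\ell-1)/2 .
\]
Assign the original vertices to $C_0$, and the inner vertices of each path to $C_1,\dots,C_{\ell-1}$ in order.

We now create \emph{tokens}, each of which is a possible signal of one node. An edge of $H'$ between $C_i$ and $C_{i+1}$ gets a token of $v_i$. A vertex $j$ of $H'$ gets a ring of $N$ tokens that follows the closed walk of its cell. Each position holds a token of the node visited there. The tokens of the at most three edges at $j$ take distinct positions, and the other positions get new tokens. Two rings share a token exactly when their vertices are adjacent, and then their cells differ. Let $J$ be the number of tokens.

The weather has two kinds of states, with probabilities proportional to the following weights.
\begin{itemize}
\item Each consecutive pair in a ring has a state of weight $1$. The two nodes see their tokens, and the corresponding link of the walk has meeting value $1$.
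\item Each token has a state of weight $1-1/N$. Its node sees the token and has VoI $1$.
\end{itemize}
All other values are zero, all other nodes see a blank signal, and all links are up.

Energy is free and samples are delivered at once. Hence $\OPT$ is the best one-slot value of a map from tokens to arms. We may assume that each token either samples or pulls the arm in the cell of one of its rings. Let $A_j$ be the set of tokens of ring $j$ that pull the arm in its cell. These sets are disjoint. If $A_j$ contains $e_j$ consecutive pairs, the weight collected is
\[
(1-1/N)J+\sum_j\big(e_j-(1-1/N)|A_j|\big).
\]
A summand equals $1$ if $A_j$ is the whole ring and $0$ if $A_j$ is empty. Otherwise $e_j\le|A_j|-1$ and the summand is negative. The whole rings form an independent set of $H'$, and every independent set can be realized with all other $A_j$ empty. The best weight is therefore $(1-1/N)J+\iota(H')$.

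The total weight is known and is $O(|V(H)|)$, while $\iota(H)\ge|V(H)|/4$. A $(1-\varepsilon)$-approximation of $\OPT$ thus gives a $(1-O(\varepsilon))$-approximation of $\iota(H)$.
\end{IEEEproof}

In particular, one node with three radio arms already makes the general problem hard, since its three cells form a triangle in $\Gamma$.

\section{Related Work}\label{sec:rel}
\textbf{Duty cycling with harvested energy.}
The four arms, the lossy battery and the proposal of one bandit per node are due to Zhang~\cite{zhang}. Zhang, Wang and Li~\cite{zwl} study the common active time of one pair under i.i.d.\ harvesting. Sharma, Murthy and Vaze~\cite{smv} give near-optimal uncoordinated policies for one link whose two ends harvest. Biason, Dey and Zorzi~\cite{bdz} treat harvesting devices as a decentralized Markov decision process. Our results concern multi-hop networks with unknown and spatially correlated statistics.

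\textbf{Distributed network control.}
The closest work is Neely's~\cite{neely}. We take from it the definition of a distributed scheme and the insight that common randomness is needed. His framework allows general utilities. He prunes the strategy set when observations are independent and a monotonicity condition holds, but the pruned set is still a product over users. General team decision problems are NP-hard~\cite{ta}. For the common-activity problem, we replace the search over joint strategies by local learners and determine the worst-case ratio that efficient methods can reach.

Our prices come from backpressure~\cite{te} and its version for harvesting networks~\cite{hn}. Adversarial bandits have been combined with queue stability in~\cite{hgh,dh}, where one scheduler makes the decisions. Distributed matching schedulers, with or without learning~\cite{ls,pkj}, rely on neighbors coordinating before they transmit. The familiar factor $1/2$ of greedy matching belongs to that setting, and does not apply to nodes that decide while asleep.

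\textbf{Learning and correlated sampling.}
Decentralized dynamics that reach efficient outcomes are known with a common random signal~\cite{bms} and with a commonly observed state~\cite{yay}. Our step from local regret to network reward resembles Roughgarden's smoothness argument~\cite{rough}. Paccagnan and Gairing~\cite{pg} showed that designed incentives match the best efficient approximation in congestion games. The usual argument compares with unilateral deviations, which cannot escape the all-asleep outcome. Lemma~\ref{lem:cover} instead uses rewards conditional on a node's own arm, a viewpoint related to Spohn's dependency equilibria~\cite{spohn}.

The two ways of drawing arms are known. The clock rule and its agreement bound come from~\cite{kt}, and the optimality of such correlated sampling is studied in~\cite{bav}. The interval rule is the threshold rounding behind the Lov\'asz extension, used for online learning in~\cite{hk}. Theorem~\ref{thm:odd} is in the spirit of the dichotomy for conservative valued constraint problems~\cite{kz}. To our knowledge, the new points are that these couplings turn separate bandit guarantees into a guarantee for the network, and that the resulting factors are the computational limits of the problem.

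\section{Conclusion}\label{sec:con}
One bandit per node can run a harvesting network well, provided that neighbors draw their arms from a shared seed. Under i.i.d.\ weather, the learners reach the distributed optimum when the conflict graph is bipartite, and half of it in general. Under the Unique Games Conjecture, it is NP-hard to improve the general factor.

Three questions remain. The first is how much can be guaranteed under Markov weather against schemes that exchange weather reports when they meet. The second is the best factor as a function of $\lambda$ when links are reliable and only the sun is random. The third is the effect of interference between links with no common node.

\end{document}
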